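# Exact spacecraft synchronization near a Keplerian leader under relative measurement bias: a model independent algorithm with bounded thrust

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a leader-follower spacecraft formation in which every relative position measurement has an unknown constant bias and relative velocities are measured exactly. The model independent algorithm of Sinhmar and Srikant brings the followers only to a neighborhood of the leader. We remove this residual error for the nonlinear relative dynamics about a circular or elliptic Keplerian orbit. The network may be any directed graph with a spanning tree rooted at the leader. The followers start within $R/2$ of the leader, at speeds that their thrust can brake, where $R$ is at most a tenth of the perigee radius. They know bounds on the dynamics, and the orbital period to within a factor $3/2$. Without disturbances, a law with an explicit thrust bound gives exact synchronization and exact bias estimates within eleven orbits. Under a disturbing acceleration of size $\delta$, the final error is at most a constant times $\min\{R,\ \delta/(\omega^2(e+R/a))\}$. Here $\omega$, $e$ and $a$ are the mean motion, eccentricity and semi-major axis, and the constant depends only on an upper bound $e_{\max}<1$ for $e$. No deterministic controller that keeps the followers within $4R$ of the leader has a smaller order of worst-case error.

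## 1 Introduction

A spacecraft formation is kept in shape by feedback from relative sensors. A constant offset in such a sensor looks like a displacement of the spacecraft, so raising the feedback gain does not remove its effect. The offset also costs fuel, because a follower held at the wrong point must in general keep thrusting against differential gravity.

Sinhmar and Srikant [1] considered Euler–Lagrange followers that all measure their position $q$ relative to the leader with a bias $b$. Their law uses only bounds on the dynamics. Their theorem states that $\dot q$ and $q+\tilde b$ tend to zero exponentially, where $\tilde b$ is the bias estimation error. The position itself tends to $(q(0)-\tilde b(0))/2$. They left open the reduction of this error and the treatment of actuator saturation. Convergence to a neighborhood was also obtained for double integrators on directed graphs in [2].

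Later exact results rest on redundant measurements. For connected undirected graphs with one bias per node, Shi et al. [3] proved that the measurements determine arbitrary biases if and only if the graph is not bipartite. On bipartite graphs they require some unbiased sensors. Time-varying biases are estimated in [4]. Sinha, Sukumar and Sinhmar [5] obtained exponential consensus of double integrators on time-varying undirected graphs under a collective initial excitation condition. In the recent theory of García de Marina [6] for single integrators, biases are observable through redundancy, and the compensated formation takes the shape perceived by a subset of its sensors.

None of these results gives exact synchronization when each follower has one biased measurement and nothing to compare it with, as in [1]. We show that for spacecraft the missing information is in the follower's own record of thrust. Our results are as follows.

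- For a Keplerian leader, exact velocity measurements and nearby initial states (Assumptions 1–4), a law with bounded thrust achieves $q=\dot q=\tilde b=0$ in finite time when there is no disturbance. All sensors may be biased, and the graph may be a directed tree (Theorem 1).
- Under the same assumptions with a disturbance, the final error has the optimal order in each coordinate, among deterministic controllers that keep the followers in the same region (Theorems 1 and 2(a)).
- Some structure beyond the hypotheses of [1] is necessary. Under those hypotheses alone, no deterministic controller can guarantee exact synchronization (Theorem 2(c)).

Several ingredients have precedents. The tracking loop is standard sliding mode control [7], as in [1]. Seeking the point where the actuator effort vanishes is the idea of zero power magnetic suspension; see for example [8]. Differential gravity is a known source of navigation information [9, 10], and maneuvers are used to gain observability in angles-only navigation [11]. The contribution here is an exact calibration that needs neither the mass nor the orbital elements, with matching upper and lower error bounds.

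## 2 Preliminaries

### 2.1 Mathematical Notations

The Euclidean norm is $\|\cdot\|$, and $\operatorname{sat}_R$ is the projection of $\mathbb R$ onto $[-R,R]$. The oscillation $\operatorname{osc}$ of a function is its maximum minus its minimum. For a $2\pi$-periodic function $f$ we write
$$\langle f\rangle_k=\frac1{2\pi}\int_0^{2\pi}f(t)\exp(-\mathrm ikt)\,dt .$$

Let $\operatorname{Sgn}(s)=\{s/\|s\|\}$ for $s\ne0$, and let $\operatorname{Sgn}(0)$ be the closed unit ball. Solutions are understood in the sense of Filippov [12]. Thus the thrust is a measurable selection of the feedback, and the same selection enters the dynamics and the estimator.

Fix $e_{\max}\in[0,1)$. We write $f\lesssim g$ if $f\le Kg$ for a constant $K$ that depends only on $e_{\max}$. Further, $f=O(g)$ means $\|f\|\lesssim g$, and $f\asymp g$ means $f\lesssim g\lesssim f$. In particular, a term $O(\delta)$ is zero when $\delta=0$.

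### 2.2 Graph Theory

The network is a directed graph on the nodes $0,1,\dots,n$, where $0$ is the leader. An edge $(j,i)$ means that follower $i$ senses agent $j$ and can receive data from it. A spanning tree rooted at the leader gives each follower $i$ a parent $j$, with $(j,i)$ an edge, so that every chain of parents ends at $0$.

### 2.3 Lemmas

The first lemma locates a zero crossing from an integral.

**Lemma 1.** *Let $w$ be continuous on $[t',t'']$ with $w(t')\le0\le w(t'')$. Let $f$ be integrable with $|f(t)-\Lambda(t)w(t)|\le\nu$ almost everywhere, where $\Lambda(t)\ge\Lambda_0>0$. Then every minimizer $t^*\in[t',t'']$ of $t\mapsto\int_{t'}^tf$ satisfies $|w(t^*)|\le\nu/\Lambda_0$.*

*Proof.* If $w(t^*)>\nu/\Lambda_0$, then $t^*>t'$ and $f>0$ almost everywhere just before $t^*$. If $w(t^*)<-\nu/\Lambda_0$, then $t^*<t''$ and $f<0$ almost everywhere just after $t^*$. Either case contradicts minimality. ∎

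The second is a standard sliding mode estimate for the Euler–Lagrange system
$$M(q)\ddot q+C(t,q,\dot q)\dot q+g(t,q)=\tau+d,\qquad q\in\mathbb R^3. \tag{1}$$
Here $M$ is continuously differentiable, symmetric and positive definite, and $\dot M-2C$ is skew symmetric.

**Lemma 2.** *Let $U>k_g$ and $\lambda\ge0$. The following hold along a solution of (1) for as long as $\|M\|\le k_m$, $\|C\|\le k_c$ and $\|g-d\|\le k_g$.*

*(a) Apply $\tau\in-U\operatorname{Sgn}(\dot q)$ until $\dot q$ first vanishes. This phase lasts at most $k_m\|\dot q(0)\|/(U-k_g)$, and its path length is at most $k_m\|\dot q(0)\|^2/(2(U-k_g))$.*

*(b) Let $q^*$ have a Lipschitz derivative, with $\|\dot q^*\|\le v_1$, $\|\ddot q^*\|\le v_2$ and $U>k_g+k_cv_1+k_mv_2$. Suppose that $(q,\dot q)=(q^*,\dot q^*)$ at time $t_0$, and that afterwards $\tau\in-U\operatorname{Sgn}(s)$ with $s=\dot q-\dot q^*+\lambda(q-q^*)$. Then $q=q^*$ for $t\ge t_0$.*

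*Proof.* (a) For $V=\frac12\dot q^TM\dot q$, skew symmetry gives
$$\dot V\le-(U-k_g)\|\dot q\|\le-(U-k_g)\sqrt{2V/k_m}.$$
Integrate, using $V(0)\le k_m\|\dot q(0)\|^2/2$. The first bound on $\dot V$ gives the path length and the second gives the time.

(b) Put $\eta=q-q^*$, $v=\dot q^*-\lambda\eta$ and $V=\frac12s^TMs$. Then
$$\dot V=s^T(\tau+d-g-Cv-M\dot v)\le-\|s\|\big(U-k_g-k_cv_1-k_mv_2-\lambda k_c\|\eta\|-\lambda k_m\|\dot\eta\|\big).$$
If $\eta=\dot\eta=0$ at some time, the bracket is positive on an interval starting at that time. On this interval $V=0$, so $\dot\eta=-\lambda\eta$ and $\eta=0$. By continuity, the interval on which $\eta$ vanishes therefore cannot end. ∎

### 2.4 Spacecraft Relative Orbital Dynamics

The leader follows a Keplerian orbit with semi-major axis $a$, eccentricity $e$, period $T$ and mean motion $\omega=2\pi/T$. Its radius is $r(t)$ and its true anomaly is $\theta(t)$. The gravitational parameter of the central body is $\mu=\omega^2a^3$.

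Let $q=(x,y,z)$ be the radial, along-track and normal coordinates of a follower in the leader orbit frame. The relative equations of motion [13], also used in [1], have the form (1) with
$$M=mI,\qquad C\dot q=2m\dot\theta\,(-\dot y,\dot x,0),\qquad g=mG.$$
Here $m$ is the follower's mass and
$$
\begin{aligned}
G_x&=\psi\,(r+x)-\mu/r^2-\dot\theta^2x-\ddot\theta y,\\
G_y&=(\psi-\dot\theta^2)y+\ddot\theta x,\\
G_z&=\psi z,
\end{aligned}
\qquad \psi=\frac{\mu}{\rho^3},\quad \rho=\sqrt{(r+x)^2+y^2+z^2}. \tag{2}
$$
We do not linearize these equations. The next lemma lists the properties of $G$ that we need.

**Lemma 3.** *Choose units with $a=\omega=1$. Let $e\le e_{\max}$ and $0<R\le(1-e)/10$. For $\|q\|\le5R$ and all $t$:*

*(a) $\psi\asymp1$, $-\partial_x\psi\asymp1$, $\|G\|\lesssim R$, $\|\partial_xG\|+\|\partial_zG\|\lesssim1$ and $\|\partial_yG\|\lesssim e+R$.*

*(b) $G_x(t,x,0,0)=-\Lambda(t,x)\,x$ with $\Lambda\gtrsim1$.*

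*(c) $G(t,q)=G^\circ(q)+O(eR)$, where $G^\circ$ does not depend on $t$.*

*(d) For fixed $q$, $\langle G_y\rangle_0=(\langle\psi\rangle_0-\langle\dot\theta^2\rangle_0)\,y$ and $\langle G_z\rangle_0=\langle\psi\rangle_0\,z$.*

*(e) There are a unit complex number $\phi$ and a real number $\varepsilon\asymp e$, both independent of $q$, and a real number $\Psi(q)\asymp e$, such that for fixed $q$*
$$\langle\psi\rangle_1=\phi\,\Psi(q),\qquad-\operatorname{Im}\big(\langle G_x\rangle_1/\phi\big)=\varepsilon y .$$

*Proof.* Let $t_p$ be a time of perigee, arbitrary if $e=0$. In terms of the eccentric anomaly $E$,
$$r=1-e\cos E,\qquad t-t_p=E-e\sin E,\qquad\dot\theta=\sqrt{1-e^2}/r^2.$$
Hence $\dot\theta\asymp1$ and $(r,\dot\theta^2,\ddot\theta)=(1,1,0)+O(e)$. Since $\|q\|\le r/2$, we also have $r+x\asymp\rho\asymp1$.

Regard $G$ as a function of $(r,\dot\theta^2,\ddot\theta)$ and $q$. Its derivatives up to second order are $O(1)$ for $r\in[1-e,1+e]$, $\|q\|\le5R$ and $\dot\theta^2,\ddot\theta=O(1)$. It vanishes at $q=0$ whatever the first three arguments are. So $G$ and its derivatives in these three arguments are $O(\|q\|)$. Taking $G^\circ$ to be its value at $(1,1,0)$ proves (c).

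For (a) it remains to note that $\partial_x\psi=-3(r+x)/\rho^5$, that $\partial_y\psi=O(R)$, that $\psi-\dot\theta^2=O(e+R)$, and that
$$\partial_yG=\big((r+x)\partial_y\psi-\ddot\theta,\ \ \psi-\dot\theta^2+y\,\partial_y\psi,\ \ z\,\partial_y\psi\big).$$
Part (b) holds with $\Lambda=\dot\theta^2+(2r+x)/(r^2(r+x)^2)$. Part (d) follows from $\langle\ddot\theta\rangle_0=0$.

For (e), put $\phi=\exp(-\mathrm it_p)$. A real function $f(t)=\Phi(r(t))$ is even about $t_p$. Integration by parts and the substitution $s=E-e\sin E$ give
$$\langle f\rangle_1=\frac\phi\pi\int_0^\pi f(t_p+s)\cos s\,ds=\frac{\phi\,e}\pi\int_0^\pi\big(-\Phi'(r)\big)\sin E\,\sin(E-e\sin E)\,dE .$$
The weight $\sin E\,\sin(E-e\sin E)$ is positive on $(0,\pi)$, and its integral is continuous in $e\in[0,e_{\max}]$. Thus $\langle f\rangle_1/\phi$ is real, and it is $\asymp e$ whenever $-\Phi'\asymp1$.

This applies to $\psi$ and to $\dot\theta$. We obtain $\langle\psi\rangle_1=\phi\Psi$ and $\langle\dot\theta\rangle_1=\phi\varepsilon$, and hence $\langle\ddot\theta\rangle_1=\mathrm i\phi\varepsilon$. Finally, $G_x+\ddot\theta y$ is a real function of $r(t)$, so its first coefficient is a real multiple of $\phi$. This gives the last identity. ∎

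## 3 Problem Formulation

Follower $i$ obeys (1)–(2) with mass $m_i$, thrust $\tau_i$ and a measurable disturbance $d_i$. Put $q_0=0$. On each edge $(j,i)$, follower $i$ measures
$$q_i-q_j+b_{ij}\qquad\text{and}\qquad\dot q_i-\dot q_j .$$
The constant biases $b_{ij}\in\mathbb R^3$ are unknown and arbitrary.

**Assumption 1.** The graph has a spanning tree rooted at the leader, and each follower knows its parent in this tree.

Each follower adds its readings of its parent to the two sums received from that parent, and passes the results on. The sums of the leader are zero. Follower $i$ thus knows $\dot q_i$ and
$$p_i=q_i+b_i, \tag{3}$$
where $b_i$ is the sum of the biases on its path from the leader. If every follower senses the leader, as in [1], then (3) is the measurement of [1] and no communication is needed. We write $\hat b_i$ for the estimate of $b_i$, and $\tilde b_i=b_i-\hat b_i$.

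**Assumption 2.** We have $0\le e\le e_{\max}$ and $\|d_i\|\le m_i\delta$. The followers know numbers $T_0$ and $R$ such that
$$T_0\le T\le\tfrac32T_0,\qquad0<R\le a(1-e)/10 .$$

**Assumption 3.** There are constants with $m_i\le k_m$, $\|C_i\|\le k_c$ and $\|g_i(t,q)\|+m_i\delta\le k_g$ for $\|q\|\le4R$. The thrust level $U$ satisfies
$$U>k_g+15\,k_cR/T_0+90\,k_mR/T_0^2. \tag{4}$$

**Assumption 4.** $\|q_i(0)\|\le R/2$ and $k_m\|\dot q_i(0)\|^2\le(U-k_g)R$.

The bounds $k_m,k_c,k_g$ play the same role as in [1]. Some restriction on the region is implicit there too, since the field (2) is unbounded on $\mathbb R^3$. By Lemma 3(a), tight bounds allow $U$ to be of order $k_m(\omega^2R+\delta)$. By (4), Assumption 4 always admits initial speeds up to $\omega R$. The single choice $T_0=86$ minutes covers all periods from 86 to 129 minutes, which is the low Earth orbit range.

The objective is to bring $q_i$, $\dot q_i$ and $\tilde b_i$ to zero with $\|\tau_i\|\le U$.

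## 4 Control Law Design

All followers run the same algorithm simultaneously, so we drop the index $i$. Its only parameters are $U$, $R$, $T_0$ and an arbitrary $\lambda\ge0$.

The follower first brakes with $\tau\in-U\operatorname{Sgn}(\dot q)$. Let $t_0$ be the first time at which $\dot q=0$. It stores the reading $c=p(t_0)$. The true position $\xi=q(t_0)=c-b$ is the quantity to be estimated. For $t\ge t_0$ the control law is
$$s=\dot q-\dot u+\lambda(p-c-u),\qquad\tau\in-U\operatorname{Sgn}(s). \tag{5}$$

The reference $u$ starts at $u(t_0)=0$ and consists of holds and moves. A *move* runs along a line segment from rest to rest in time $T_0/2$. It has three parts of equal duration: uniform acceleration, a *cruise* at constant velocity, and uniform deceleration. The cruise covers the middle half of the segment. A move of length $L$ has speed at most $3L/T_0$ and acceleration at most $18L/T_0^2$.

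**Step 1 (normal coordinate).** Move to $(0,0,-2R)$ and then to $(0,0,2R)$. In the cruise of the second move, let $t_z$ be the first time at which $\int_{t_0}^t\tau_z$ is least. Set $\hat\xi_z=-u_z(t_z)$.

**Step 2 (along-track coordinate).** Move in turn to
$$u^1=(0,0,R-\hat\xi_z),\qquad u^2=u^1+(R,0,0),\qquad u^3=u^1+(0,R,0).$$
Let $t_1,t_2,t_3$ be the arrival times. Hold for $3T_0$ at $u^1$, and for $3T_0/2$ at each of $u^2$ and $u^3$. Let $\hat T$ be the smallest minimizer on $[T_0,3T_0/2]$ of the continuous function
$$\Omega(P)=\operatorname*{osc}_{t_1\le t\le t_1+3T_0/2}\ \int_t^{t+P}\tau_z .$$
For $j=1,2,3$ compute
$$F^j=\frac1{\hat T}\int_{t_j}^{t_j+\hat T}\tau\,dt,\qquad H^j=\frac1{\hat T}\int_{t_j}^{t_j+\hat T}\tau\,\exp\!\Big(-\frac{2\pi\mathrm i(t-t_0)}{\hat T}\Big)dt. \tag{6}$$
Put $\sigma=H^1_z/|H^1_z|$, with $\sigma=1$ if $H^1_z=0$, and put $B^j=-\operatorname{Im}(H^j_x/\sigma)$. Set
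$$\alpha=\begin{bmatrix}F^1_z-F^2_z\\B^3-B^1\end{bmatrix},\qquad\beta=\begin{bmatrix}F^1_y-F^2_y\\B^1\end{bmatrix},\qquad\hat\xi_y=\operatorname{sat}_R\!\Big(R\,\frac{\alpha^T\beta}{\|\alpha\|^2}\Big), \tag{7}$$
with $\hat\xi_y=0$ if $\alpha=0$.

**Step 3 (radial coordinate).** Move to $(-2R,-\hat\xi_y,-\hat\xi_z)$ and then to $(2R,-\hat\xi_y,-\hat\xi_z)$. In the cruise of the second move, let $t_x$ be the first time at which $\int_{t_0}^t\tau_x$ is greatest. Set $\hat\xi_x=-u_x(t_x)$.

**Step 4.** Set $\hat b=c-\hat\xi$. Move to $-\hat\xi$ and hold there.

The two rows of (7) use different effects. The first uses the fact that gravity is central. A radial displacement changes the $(y,z)$ part of the mean holding thrust by a multiple of $(y,z)$, so a known $z$ reveals $y$, even on a circular orbit. The second row isolates the force $m\ddot\theta y$, which is the stronger signal when $e$ is large compared with $R/a$. The unknown mass cancels in both.

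**Theorem 1.** *Consider the spacecraft network (1)–(3) under Assumptions 1–4, with arbitrary constant biases and the algorithm above. Closed-loop solutions exist, and each extends to all $t\ge0$. Along each of them, every follower satisfies the following.*

*(i) $\|\tau_i\|\le U$ and $\|q_i\|<4R$ at all times.*

*(ii) For $t\ge11T_0$ we have $\dot q_i=0$, $q_i+\tilde b_i=0$ and*
$$|x_i|,\,|z_i|\lesssim\min\Big\{R,\frac\delta{\omega^2}\Big\},\qquad|y_i|\lesssim\min\Big\{R,\frac{\delta}{\omega^2(e+R/a)}\Big\}. \tag{8}$$
*The constants depend only on $e_{\max}$, and not on the biases, the masses or the network.*

*(iii) If $\delta=0$, then for $t\ge11T_0$ we have $q_i=0$, $\dot q_i=0$, $\hat b_i=b_i$ and, almost everywhere, $\tau_i=0$.*

*Proof.* By (3), the closed loop of a follower does not depend on the motion of the others. We treat one follower.

*Tracking.* Whatever the thrust record is, each component of $\hat\xi$ lies in $[-R,R]$. All waypoints therefore have norm at most $\sqrt6R<5R/2$, and all moves have length less than $5R$. Hence
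$$\|u\|\le5R/2,\qquad\|\dot u\|\le15R/T_0,\qquad\|\ddot u\|\le90R/T_0^2 .$$
Lemma 2 applies while $\|q\|\le4R$. By part (a), Assumption 4 and (4), braking takes place within $\|q\|\le R$ and ends at a time
$$t_0\le\sqrt{k_mR/(U-k_g)}<T_0 .$$
Since $p-c=q-\xi$, part (b) with $q^*=\xi+u$ gives
$$q=\xi+u\quad\text{for }t\ge t_0,\qquad\|\xi\|\le R. \tag{9}$$
Thus $\|q\|\le7R/2$, and the sphere of radius $4R$ is never reached. A solution exists during braking by the existence theorem for differential inclusions [12]. Afterwards (9) defines one, since the thrust it requires has norm less than $U$. This proves (i).

The eight moves and three holds take $10T_0$. After them $\dot q=0$ and
$$q=\tilde\xi:=\xi-\hat\xi,\qquad\tilde b=(c-\xi)-(c-\hat\xi)=-\tilde\xi .$$
It remains to bound $\tilde\xi$. Each of its components is at most $2R$ in absolute value.

The estimates are unaffected by multiplying $\tau$ by a positive number, and they are consistent with changes of units. We may therefore take $m=a=\omega=1$ and $t_0=0$. Then $T=2\pi$, $\hat T\in[4\pi/3,3\pi]$ and $t_j\le20\pi$.

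*Normal coordinate.* During the cruise used in Step 1 we have $\tau_z=\psi z-d_z$, and $z$ runs from $\xi_z-R\le0$ to $\xi_z+R\ge0$. Also $z(t_z)=\tilde\xi_z$. Lemmas 1 and 3(a) give
$$|\tilde\xi_z|\le K_1\delta, \tag{10}$$
where $K_1$ depends only on $e_{\max}$.

If $K_1\delta>R/2$, then (8) follows from the bound $2R$, because $e+R\le1$. Assume from now on that $K_1\delta\le R/2$. The true positions during the holds are
$$q^1=(\xi_x,\xi_y,\zeta),\qquad q^2=q^1+(R,0,0),\qquad q^3=q^1+(0,R,0),$$
where $\zeta=R+\tilde\xi_z\in[R/2,3R/2]$. Write $G^j(t)=G(t,q^j)$ and $\psi^j(t)=\psi(t,q^j)$. During hold $j$ we have $\tau=G^j-d$.

*Period.* Let $W_P(t)=\zeta\int_t^{t+P}\psi^1$. This function is $2\pi$-periodic, and the window in the definition of $\Omega$ contains a full period. Hence
$$|\Omega(P)-\operatorname{osc}W_P|\le2P\delta .$$
The function $W_{2\pi}$ is constant, and $\Omega(\hat T)\le\Omega(2\pi)$. It follows that $\operatorname{osc}W_{\hat T}\le10\pi\delta$. On the other hand, Lemma 3(e) and $|\hat T-2\pi|\le\pi$ give
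$$\operatorname{osc}W_{\hat T}\ge|\langle W_{\hat T}\rangle_1|=\zeta\,\Psi(q^1)\,|\exp(\mathrm i\hat T)-1|\ge\frac2\pi\,\zeta\,\Psi(q^1)\,|\hat T-2\pi| .$$
Therefore
$$eR\,|\hat T-2\pi|\lesssim\delta. \tag{11}$$
When $e$ is small, $\hat T$ may be a poor estimate of the period, but only the product in (11) will matter.

*Thrust moments.* In (6), write $\tau=G^\circ(q^j)+(G^j-G^\circ(q^j))-d$. For every value of $\hat T$, the first term contributes $G^\circ(q^j)$ to $F^j$ and zero to $H^j$. The last term contributes $O(\delta)$.

The middle term is $O(eR)$ by Lemma 3(c). Since $t_j\le20\pi$, its contributions have derivatives $O(eR)$ with respect to $\hat T\in[4\pi/3,3\pi]$. By (11), replacing $\hat T$ by $2\pi$ changes them by $O(\delta)$. Thus
$$F^j=\langle G^j\rangle_0+O(\delta),\qquad H^j=\langle G^j\rangle_1+O(\delta). \tag{12}$$

*Along-track coordinate.* Put $\kappa=\langle\psi^1-\psi^2\rangle_0$. By Lemma 3(a), $\kappa\asymp R$. The points $q^1$ and $q^2$ have the same $y$ and $z$. Lemma 3(d), (10) and (12) therefore give
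$$F^1_z-F^2_z=\kappa\zeta+O(\delta)=\kappa R+O(\delta),\qquad F^1_y-F^2_y=\kappa\,\xi_y+O(\delta). \tag{13}$$

Next put $A=\zeta\Psi(q^1)\asymp eR$. By (12) and Lemma 3(e), $H^1_z=A\phi+O(\delta)$. Since $H^1_z=|H^1_z|\sigma$,
$$A\,|\sigma-\phi|\le\big|A-|H^1_z|\big|+|H^1_z-A\phi|\le2|H^1_z-A\phi|\lesssim\delta .$$
By Lemma 3(c), $\langle G^j_x\rangle_1=O(eR)$. Hence $H^j_x/\sigma=\langle G^j_x\rangle_1/\phi+O(\delta)$, and Lemma 3(e) yields
$$B^3-B^1=\varepsilon R+O(\delta),\qquad B^1=\varepsilon\,\xi_y+O(\delta). \tag{14}$$
These steps are also valid when $e=0$.

Let $k=(\kappa,\varepsilon)^T$, so that $\|k\|\asymp e+R>0$. Equations (13) and (14) say that
$$\|\alpha-Rk\|\le K_2\delta,\qquad\|\beta-\xi_yk\|\le K_2\delta,$$
where $K_2$ depends only on $e_{\max}$. As $|\xi_y|\le R$, we get $\|R\beta-\xi_y\alpha\|\le2K_2R\delta$.

If $K_2\delta\le R\|k\|/2$, then $\|\alpha\|\ge R\|k\|/2$ and
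$$\Big|R\frac{\alpha^T\beta}{\|\alpha\|^2}-\xi_y\Big|\le\frac{\|R\beta-\xi_y\alpha\|}{\|\alpha\|}\le\frac{4K_2\delta}{\|k\|}.$$
Saturation does not increase this error. If instead $K_2\delta>R\|k\|/2$, then $|\tilde\xi_y|\le2R<4K_2\delta/\|k\|$. In both cases
$$|\tilde\xi_y|\lesssim\frac\delta{e+R}. \tag{15}$$

*Radial coordinate.* During the cruise used in Step 3 we have $q=(x,\tilde\xi_y,\tilde\xi_z)$ and $\ddot x=\dot y=0$. Hence $\tau_x=G_x-d_x$. By Lemma 3(a), (10) and (15),
$$|G_x(t,x,\tilde\xi_y,\tilde\xi_z)-G_x(t,x,0,0)|\lesssim(e+R)|\tilde\xi_y|+|\tilde\xi_z|\lesssim\delta .$$
Lemma 3(b) then gives $-\tau_x=\Lambda x+O(\delta)$. The coordinate $x$ runs from $\xi_x-R\le0$ to $\xi_x+R\ge0$, and $x(t_x)=\tilde\xi_x$. Lemma 1 applied to $-\tau_x$ shows that $|\tilde\xi_x|\lesssim\delta$.

Combining this with (10), (15) and the bound $2R$, and restoring the units, proves (ii). Part (iii) is the case $\delta=0$, since $g(t,0)=0$. ∎

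**Remark 1.** In case (iii), the position reading on every edge $(j,i)$ equals $b_{ij}$ for $t\ge11T_0$. So all the individual biases are recovered, including those on edges outside the tree.

**Remark 2.** The tracking part of the proof uses only Lemma 2. It therefore applies, from any initial state, to general agents (1) that obey the global bounds on $M$, $C$ and $g$ assumed in [1]. For such agents the same algorithm, with $U$ as in (4), gives the conclusions $\dot q=0$ and $q+\tilde b=0$ of [1] in finite time and with bounded input. The orbital structure is needed only to control $q$ itself.

## 5 Limits of Performance

In this section a *controller* is any deterministic causal rule that assigns the thrusts, or sets of admissible thrusts, from all the readings in the network. It may be centralized, use unlimited thrust, and know the orbit, the masses and $\delta$. A *nominal run* is a closed-loop solution on $[0,\infty)$ with zero initial states, biases and disturbances.

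**Theorem 2.** *Fix a graph, a controller, a nominal run and a follower $i$.*

*(a) For the spacecraft dynamics, let $e\le e_{\max}$ and $0<R\le a(1-e)/10$. Suppose that $\|q_i\|\le4R$ in the nominal run. Then there is a closed-loop solution with constant biases, $\|d_j\|\le m_j\delta$ for all $j$, and all followers initially at rest within $R/2$ of the leader, for which*
$$\limsup_{t\to\infty}|y_i(t)|\gtrsim\min\Big\{R,\frac\delta{\omega^2(e+R/a)}\Big\}.$$
*The same holds for each of $x_i$ and $z_i$, with $\min\{R,\delta/\omega^2\}$ on the right.*

*(b) For the spacecraft dynamics with $e=0$, suppose that $q_i\equiv0$ in the nominal run. Then there are arbitrarily small $h\ne0$ such that, for suitable biases and no disturbance, the closed loop has a solution with $q_i\equiv h$.*

*(c) Suppose instead that the followers are free masses, $m_j\ddot q_j=\tau_j$. These satisfy the assumptions on the dynamics in [1]. For every $L>0$ there are biases and an initial state at rest for which a closed-loop solution has $\limsup_{t\to\infty}\|q_i(t)\|\ge L$.*

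*Proof.* We use the usual argument with two indistinguishable scenarios. Let $q_i(t)$ be the nominal trajectory and let $h\in\mathbb R^3$. Replace $q_i$ by $q_i+h$, and keep all other trajectories and all thrusts. Put the bias $-h$ on the edges $(j,i)$ and the bias $h$ on the edges $(i,j)$. Every reading is then unchanged. So this is again a closed-loop solution, with the disturbance
$$d_i(t)=g_i(t,q_i(t)+h)-g_i(t,q_i(t)). \tag{16}$$

(a) Use units with $a=\omega=1$ and take $h=(0,\ell,0)$ with $0\le\ell\le R/2$. By Lemma 3(a), $\|d_i\|\le K_3m_i(e+R)\ell$, where $K_3$ depends only on $e_{\max}$. Hence $\ell=\min\{R/2,\ \delta/(K_3(e+R))\}$ is admissible. The two values of $y_i$ differ by $\ell$ at all times, so $\limsup|y_i|\ge\ell/2$ in one of the two solutions. For $x_i$ and $z_i$, use $\|\partial_xG\|+\|\partial_zG\|\lesssim1$ in the same way.

(b) Take $h=a(\cos\vartheta-1,\sin\vartheta,0)$ with $\vartheta\neq0$ small. At $q=h$ we have $\rho=a$ and $\psi=\dot\theta^2=\omega^2$. By (2), $G(t,h)=0$, so (16) vanishes.

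(c) Here (16) vanishes for every $h$. Take $\|h\|=2L$ and argue as in (a). ∎

Part (a) shows that all three bounds in (8) have the optimal order, uniformly from circular orbits up to eccentricity $e_{\max}$. Part (b) shows that on a circular orbit some calibration maneuver is unavoidable: an exact algorithm must move even a follower that starts in the right place. Part (c) shows that the residual error in [1] cannot be removed under its hypotheses alone.

To illustrate the scales, take $a=7078$ km as in [1], $R=1$ km and $\delta=10^{-9}\ \mathrm{m/s^2}$, and omit the constants in (8). The radial and normal scale is about $0.9$ mm. The along-track scale is about $9$ cm for $e=0.01$, and about $6$ m for $e=0$. If $R=10$ m and $e=0$, it equals $R$. By Theorem 2(a), this sensitivity of small formations on circular orbits is a property of the problem itself.

## 6 Conclusion

Followers that start near a Keplerian leader and measure relative velocity exactly can remove arbitrary constant position biases in finite time and with bounded thrust. They need a spanning tree, bounds on the dynamics and a rough value of the period. For this setting, the result answers the two questions left in [1]. The consensus error is zero without disturbances, and with them it has the smallest order possible within the operating region.

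The analysis assumes an ideal sliding mode and, like [1], treats the spacecraft as points without collision constraints. Velocity noise, collision avoidance during calibration and the best constants in (8) remain open.

## References

1. H. Sinhmar, S. Srikant: Distributed model independent algorithm for spacecraft synchronization under relative measurement bias. arXiv:1811.10055 (2018).
2. S. Sukumar, E. Panteley, A. Loría, W. Pasillas-Lépine: On consensus of double integrators over directed graphs and with relative measurement bias. IEEE Conference on Decision and Control (2018).
3. M. Shi, C. De Persis, P. Tesi, N. Monshizadeh: Bias estimation in sensor networks. IEEE Trans. Control of Network Systems 7(3) (2020). arXiv:1905.08998.
4. M. Shi: Distributed estimation of time-varying biases in relative state measurements. IEEE Trans. Automatic Control, DOI 10.1109/TAC.2021.3115429.
5. P. Sinha, S. Sukumar, H. Sinhmar: Consensus of networked double integrator systems under sensor bias. Preprint (2022).
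6. H. García de Marina: A geometric theory of inconsistent measurements in distributed formation control. arXiv:2612.32482 (2026).
7. J.-J. E. Slotine, W. Li: Applied Nonlinear Control. Prentice Hall (1991).
8. F. Sun, K. Oka: Zero power non-contact suspension system with permanent magnet motion feedback. J. System Design and Dynamics 3(4) (2009).
9. M. L. Psiaki: Autonomous orbit determination for two spacecraft from relative position measurements. J. Guidance, Control, and Dynamics 22(2) (1999).
10. X. Sun, P. Chen, C. Macabiau, C. Han: Autonomous orbit determination via Kalman filtering of gravity gradients. arXiv:1609.05225 (2016).
11. D. C. Woffinden, D. K. Geller: Observability criteria for angles-only navigation. IEEE Trans. Aerospace and Electronic Systems 45(3) (2009).
12. A. F. Filippov: Differential Equations with Discontinuous Righthand Sides. Kluwer (1988).
13. R. Kristiansen, E. I. Grøtli, P. J. Nicklasson, J. T. Gravdahl: A model of relative translation and rotation in leader-follower spacecraft formations. Modeling, Identification and Control 28(1), 3–13 (2007).
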